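\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\OC}[1]{\mathcal{O}_{#1}^{E_{max}}(B)}

\begin{document}
\title{How Do RLL, SWC, and SEC Codes Compare Under an Energy Outage Constraint? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constrained codes can keep the battery of an energy harvesting receiver from running out. Tandon, Motani, and Varshney compared three binary code families for this purpose, on a noiseless channel with an initially full battery. They showed that the best outage-free rate of sliding window constrained (SWC) codes is at least that of $(d,\infty)$ run-length limited (RLL) codes. They also showed that subblock energy constrained (SEC) codes do strictly better than these RLL codes once the battery can power two channel uses. Neither gap shrinks as the battery grows, in the second case from that size onward. In this paper, we give a short, self-contained proof of this comparison. It rests on one count of ones in an interval and one count of pairs of subblocks. It uses no characteristic polynomial, and it neither characterizes the outage-free SWC and SEC codes nor optimizes over them.
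\end{abstract}

\section{Introduction}
We study a receiver that draws its power from the on-off keyed signal it decodes. A one delivers a unit of energy, a zero delivers nothing, and processing either bit costs $B$ units, where $0<B<1$. Surplus energy is kept in a buffer of size $E_{max}$, which starts full. The \emph{outage-constrained capacity} of a family of constraints is the best noiseless rate that the family offers without ever leaving the receiver short of energy.

The tradeoff between energy and information was formulated by Varshney~\cite{Var08}. \emph{Run-length limited} (RLL) codes were applied to it by Barbero \emph{et al.}~\cite{BRYY14} for RFID links, and by Fouladgar, Simeone, and Erkip~\cite{FSE14} to control buffer underflow and overflow. \emph{Sliding window constrained} (SWC) codes were studied in~\cite{TMV14}, and \emph{subblock energy constrained} (SEC) codes in~\cite{TMV16}. Efficient encoders for the last two families appear in~\cite{NCI20}.

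The three families were compared by Tandon, Motani, and Varshney~\cite[Thms.~5 and~6]{TMV18}. In outage-constrained capacity, SWC codes are at least as good as $(d,\infty)$-RLL codes for every $E_{max}$, and SEC codes are strictly better than these RLL codes for $E_{max}\ge 2B$. Each gap is non-decreasing in $E_{max}$ over the stated range. Their proof, the only complete one known to us, draws on ten preliminary results. It determines all outage-free parameters of each family and solves the resulting optimization problems for small buffers. It then obtains the strict inequality from the characteristic polynomial of the RLL constraint, Descartes' rule of signs, and a binomial estimate.

We reach the same conclusion by exhibiting a single competitor in each family, and our two tools have clear precedents. To get strictness, we join two admissible words into an inadmissible one. Wu \emph{et al.}~\cite[Lems.~5 and~8]{WTVM17} used this device to compare finite-length rates of skip-sliding window codes, and our count is a special case of their argument. To rule out outage, we look back to the last time the buffer was full. This is the busy-period argument of queueing theory (see, e.g.,~\cite{Cruz91}). A related step occurs in~\cite[Thm.~3]{TMV18}, and battery constraints are expressed through intervals in~\cite[App.~C]{SNO15}.

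The contribution is thus a simpler proof of a known theorem. It proceeds as follows.
\begin{itemize}
\item Firstly, we compare the $(d,\infty)$-RLL constraint with the SWC and SEC constraints that allow one zero in $d+1$ bits (Sec.~\ref{Sec:Properties}).
\item Secondly, we prove one inequality that supplies both buffer sizes we need, $B$ and $2B$ (Sec.~\ref{Sec:Outage}).
\item Thirdly, we deduce both theorems of~\cite{TMV18}, including their claims about the gaps (Sec.~\ref{Sec:Compare}).
\item Finally, we illustrate the bounds numerically (Sec.~\ref{Sec:Numerical}).
\end{itemize}
No result of the papers above is assumed in the proof. We start by recalling the three constraints.

\section{Constrained Sequences}
Sequences are binary, logarithms are to base two, and $1^d$ is a run of $d$ ones. An \emph{interval} of a sequence is a string of consecutive bits. The parameters $d$, $T$, $L$, and $w$ are positive integers.

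\subsection{RLL, SWC, and SEC sequences}
\begin{definition}
A \emph{$(d,\infty)$-RLL sequence} has at least $d$ ones between any two of its zeros.
\end{definition}

\begin{definition}
For $w\le T$, a \emph{$(T,w)$-SWC sequence} has length at least $T$ and has at least $w$ ones in every interval of length $T$.
\end{definition}

\begin{definition}
For $w\le L$, an \emph{$(L,w)$-SEC sequence} is a concatenation of subblocks of length $L$, each with at least $w$ ones.
\end{definition}

A constraint with $M(n)$ sequences of length $n$ has \emph{capacity} $\lim_{n\to\infty} n^{-1}\log M(n)$, where $n$ runs over multiples of $L$ in the SEC case. The counts are submultiplicative, so the limits exist. We write them as $C_{RLL}^{(d,\infty)}$, $C_{SWC}^{(T,w)}$, and $C_{SEC}^{(L,w)}$.

\subsection{Properties of constrained sequences}\label{Sec:Properties}
Part (a) of the next proposition is the observation made in~\cite[Thm.~1]{TMV18}. Part (b) holds because two zeros may meet at a subblock boundary, which the RLL constraint forbids. The proof is in the appendix.

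\begin{proposition}\label{prop:count}
Let $L=d+1$.
\begin{itemize}
\item[(a)] At every length $n\ge L$, the $(d,\infty)$-RLL sequences are exactly the $(L,d)$-SWC sequences.
\item[(b)] We have
\[
C_{RLL}^{(d,\infty)}\le \frac{\log\left((L+1)^2-1\right)}{2L}<C_{SEC}^{(L,d)} .
\]
\end{itemize}
\end{proposition}

\section{Avoiding Energy Outage}\label{Sec:Outage}
We use the receiver model of~\cite[Secs.~III and~IV]{TMV18}. Fix $0<B<1$ and $E_{max}\ge0$. On input $b_1b_2\cdots$, the buffer level starts at $E(1)=E_{max}$ and evolves as
\begin{equation}\label{eq:update}
E(i+1)=\min\big\{\max\{E(i)+b_i-B,\,0\},\,E_{max}\big\}.
\end{equation}
There is an \emph{outage} at index $i$ if $E(i)+b_i-B<0$. A constraint is \emph{feasible} if none of its sequences causes an outage. Put
\[
d_0\triangleq\ceil{\frac{B}{1-B}} ,
\]
the least positive integer with $d_0(1-B)\ge B$.

Thus $d_0$ ones pay for a zero. The following lemma says that the buffer only has to cover the zeros left unpaid.

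\begin{lemma}\label{lem:energy}
Let $c\ge 0$ and $E_{max}\ge cB$. Suppose that, for every $z$, each interval of a sequence with $z$ zeros has at least $(z-c)d_0$ ones. Then the sequence causes no outage.
\end{lemma}
\begin{IEEEproof}
Suppose the first outage is at index $i$, and let $j\le i$ be the last index with $E(j)=E_{max}$. For $j\le t<i$, there is no outage at $t$ and $E(t+1)<E_{max}$, so $E(t+1)=E(t)+b_t-B$. If $b_j\cdots b_i$ has $u$ ones and $z$ zeros, then
\begin{align*}
E(i)+b_i-B&=E_{max}+(1-B)u-Bz\\
&\ge E_{max}+B\,(u/d_0-z)\\
&\ge E_{max}-cB\ \ge\ 0,
\end{align*}
a contradiction.
\end{IEEEproof}

We need only the following special cases of~\cite[Thms.~2 and~4]{TMV18}. The periodic sequence in part (c) is the one used there.

\begin{proposition}\label{prop:feasible}
The following hold.
\begin{itemize}
\item[(a)] If $E_{max}\ge B$, the $(d_0,\infty)$-RLL constraint is feasible.
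\item[(b)] If $E_{max}\ge 2B$, the $(d_0+1,d_0)$-SEC constraint is feasible.
\item[(c)] If $d<d_0$, the $(d,\infty)$-RLL constraint is not feasible.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
(a) An interval with $z\ge 1$ zeros contains the $z-1$ runs between them, each with at least $d_0$ ones. Apply Lem.~\ref{lem:energy} with $c=1$.

(b) If an interval has $z\ge 2$ zeros, they lie in $z$ different subblocks. Apart from the first and the last, these subblocks lie wholly in the interval, and each has $d_0$ ones. Apply Lem.~\ref{lem:energy} with $c=2$.

(c) Until an outage occurs, each period of $01^d01^d\cdots$ lowers the level by at least $B-d(1-B)>0$. The level is never negative, so an outage must occur.
\end{IEEEproof}

\section{Outage-Constrained Capacity}
For $X\in\{RLL,SWC,SEC\}$, let $\OC{X}$ be the supremum of the capacities of the feasible constraints in family $X$, or zero if there are none. As in~\cite{TMV18}, the RLL family consists of the $(d,\infty)$ constraints.

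\subsection{Comparing outage-constrained capacities}\label{Sec:Compare}

\begin{theorem}[{\cite[Thms.~5 and~6]{TMV18}}]\label{thm:main}
Let $0<B<1$, and let the buffer start full.
\begin{itemize}
\item[(a)] For $E_{max}\ge0$, the gap $\OC{SWC}-\OC{RLL}$ is non-negative and non-decreasing in $E_{max}$.
\item[(b)] For $E_{max}\ge2B$, the gap $\OC{SEC}-\OC{RLL}$ is strictly positive and non-decreasing in $E_{max}$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
If $E_{max}<B$, every zero causes an outage, so all three outage-constrained capacities vanish. It therefore suffices to treat $E_{max}\ge B$. Raising $d$ only removes RLL sequences, so Prop.~\ref{prop:feasible}(a) and (c) give
\begin{equation}\label{eq:rll}
\OC{RLL}=C_{RLL}^{(d_0,\infty)} .
\end{equation}
By Prop.~\ref{prop:count}(a), this feasible RLL constraint is also an SWC constraint, and hence $\OC{SWC}\ge\OC{RLL}$. If $E_{max}\ge 2B$, then Prop.~\ref{prop:feasible}(b) and Prop.~\ref{prop:count}(b) give
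\[
\OC{SEC}\ge C_{SEC}^{(d_0+1,d_0)}>C_{RLL}^{(d_0,\infty)}=\OC{RLL}.
\]
Finally, induction on \eqref{eq:update} shows that enlarging the buffer lowers no level $E(i)$, so feasible constraints stay feasible. Thus $\OC{SWC}$ and $\OC{SEC}$ are non-decreasing in $E_{max}$, while \eqref{eq:rll} is constant.
\end{IEEEproof}

\subsection{Relation to the original statement}
Two comments confirm that Thm.~\ref{thm:main} has the full strength of the original. Neither is used in its proof.

First, the maximizations in~\cite{TMV18} run over parameters that satisfy explicit inequalities:
\begin{align*}
\text{RLL:}\quad & d\ge d_0, && E_{max}\ge B,\\
\text{SWC:}\quad & w\ge\ceil{TB}, && E_{max}\ge (T-w)B,\\
\text{SEC:}\quad & w\ge\ceil{LB}, && E_{max}\ge 2(L-w)B,
\end{align*}
with the RLL value equal to zero when $E_{max}<B$. These are shown there to be equivalent to feasibility, but we do not rely on that equivalence. If the inequalities are taken as the definition, Prop.~\ref{prop:feasible} is immediate from $d_0\ge(d_0+1)B$. The parameter sets also grow with $E_{max}$, and they allow no zeros when $E_{max}<B$. So the same proof applies.

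Second, the gaps are called ``increasing'' in~\cite{TMV18}. The weak sense is the one proved there, and the strict sense is false, since the parameter sets above change only at multiples of $B$. The hypothesis $E_{max}\ge2B$ of \cite[Thm.~6]{TMV18} is also needed for monotonicity, because the SEC gap is zero for $E_{max}<B$ and negative for $B\le E_{max}<2B$. Indeed, in the latter range two adjacent zeros cause an outage, and every SEC constraint with $w<L$ permits them. Hence $\OC{SEC}=0$, whereas free concatenation of $01^{d_0}$ and $1^{d_0+1}$ shows that \eqref{eq:rll} is positive.

\section{Numerical Results}\label{Sec:Numerical}
Table~\ref{tab:values} lists the three terms of Prop.~\ref{prop:count}(b) at $d=d_0$, for $B\le 3/4$. The RLL capacities are the classical values (see~\cite{ISW98}) and serve only as an illustration. The counting bound is not tight, but it separates the two capacities, which is all that Thm.~\ref{thm:main} requires.

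\begin{table}[!ht]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{The terms of Prop.~\ref{prop:count}(b), in bits per channel use.}
\label{tab:values}
\begin{tabular}{ccccc}
\hline
$B$ & $d_0$ & $C_{RLL}^{(d_0,\infty)}$ & Counting bound & $C_{SEC}^{(d_0+1,d_0)}$\\
\hline
$(0,1/2]$   & 1 & 0.694 & 0.750 & 0.792\\
$(1/2,2/3]$ & 2 & 0.551 & 0.651 & 0.667\\
$(2/3,3/4]$ & 3 & 0.465 & 0.573 & 0.580\\
\hline
\end{tabular}
\end{table}

\section{Reflections}
The comparison comes down to what happens at subblock boundaries. Take the best feasible $(d,\infty)$-RLL constraint and enforce it only inside subblocks of length $d_0+1$. Zeros can then be adjacent across a boundary, which strictly raises the rate. An interval can then hold two unpaid zeros instead of one, which raises the required buffer from $B$ to $2B$.

The proof is short because a lower bound on a supremum needs only one feasible candidate. The longer route in~\cite{TMV18} gives additional information that we have not rederived, including all feasible SWC and SEC parameters and the optimality of our two candidates for small buffers. That paper also finds the limiting capacities as $E_{max}\to\infty$. None of this is needed for the comparison.

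\appendices
\section{Proof of Proposition~\ref{prop:count}}
\begin{IEEEproof}
(a) For $n\ge L$, both constraints say that the positions of any two zeros differ by at least $L$.

(b) There are $L+1$ words of length $L$ with at most one zero. The $(L,d)$-SEC sequences are their concatenations, so
\[
C_{SEC}^{(L,d)}=\frac{\log(L+1)}{L}=\frac{\log\left((L+1)^2\right)}{2L}.
\]
Cut a $(d,\infty)$-RLL sequence of length $2Lk$ into $k$ pieces of length $2L$. Each piece is a pair of these words, and no piece is the pair $(1^d0,\,01^d)$. Hence there are at most $\left((L+1)^2-1\right)^k$ such sequences. Take logarithms, divide by $2Lk$, and let $k\to\infty$.
\end{IEEEproof}

\end{document}
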